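# Sharp Bounds on the Capacity of Neural Manifolds with Arbitrary Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations between object representations change how many objects a linear readout can classify. Wakhloo, Sussman and Chung expressed this capacity through an optimization that couples all manifolds, and found a duality between correlations and geometry for spheres with homogeneous correlations. Here we reduce the capacity to single-manifold quantities by inequalities that hold at every finite size. For every covariance tensor, shape, dimension and nonnegative margin, correlations multiply the capacity by a factor between $1-\rho^2$ and $1/(1-\rho^2)$, where $\rho$ is the largest canonical correlation between one manifold and the rest. Both constants are optimal. For $P$ manifolds of any common shape with shared variability of rank $k$, the duality holds with relative error at most $4k/P$. We also give conditions under which axis correlations of any form can only raise the capacity, and centroid correlations of any form can only lower it.

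*Introduction:* The responses of a neural population to all instances of an object form a manifold. The manifold capacity measures how many such manifolds per neuron a hyperplane can separate under random labels. It extends the capacity of points [2,3], and for independently oriented manifolds it is determined by a convex problem for each manifold separately [4,5].

Representations of different objects are usually correlated. Cohen et al. [6] treated this approximately, by removing a low-rank component of the centroids. Wakhloo, Sussman and Chung [1] derived a replica formula for an arbitrary covariance tensor. That formula couples all manifolds and contains an unevaluated average over the labelings. They analyzed it for spheres with homogeneous correlations, where axis correlations act like smaller radii and centroid correlations act like shorter centroids.

Later work developed geometric measures for correlated data [7,8] and extended the formula to context-dependent readouts [9] and to regression [10]. The duality obtained in [10] again concerns points and spheres with homogeneous correlations. For points, replica results also cover correlated pairs [11] and rotationally invariant ensembles [12]. To our knowledge, the size and the sign of the effect of a general covariance tensor have not been determined.

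In this Letter, we find the optimal bounds on its size in terms of canonical correlations, with no structural assumption on the tensor or the shapes. We then prove the duality for all shapes and all low-rank correlations, and determine the sign of the effect for two broad classes of tensors of unrestricted rank. Complete proofs, which do not use replicas, are in the Supplementary Material (SM).

*Problem statement:* We use the model of [1]. For $\mu=1,\dots,P$, manifold $\mu$ consists of the points $u_0^\mu+\sum_{i=1}^K s_iu_i^\mu\in\mathbb R^N$, with $s$ in a nonempty compact shape set $\mathcal S^\mu\subset\mathbb R^K$. The centroids $u_0^\mu$ and axes $u^\mu_{i>0}$ are centered jointly Gaussian. They are independent across neurons, and each neuron has covariance $C/N$. We view $C$ as a positive definite matrix of size $n=P(K+1)$ with blocks $C_{\mu\nu}$.

A labeling $y\in\{\pm1\}^P$ is separable at margin $\kappa\ge0$ if some $w$ with $|w|^2=N$ satisfies $y^\mu\langle w,x\rangle\ge\kappa$ for every $\mu$ and every point $x$ of manifold $\mu$. Equivalently, the signed fields $V_i^\mu=y^\mu\langle w,u_i^\mu\rangle$ lie in $\mathcal A=\prod_\mu\mathcal A_\mu$, where

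$$\mathcal A_\mu=\Big\{V\in\mathbb R^{K+1}:V_0+\min_{s\in\mathcal S^\mu}\sum_{i>0}V_is_i\ge\kappa\Big\}.\tag{1}$$

Write $\|x\|_C^2=x^TC^{-1}x$, and let $C^y$ have blocks $y^\mu y^\nu C_{\mu\nu}$. The capacity of [1] is

$$\frac1{\alpha_{cor}}=\frac1P\,\mathbb E_yN_y,\qquad N_y=N_y(C)=\mathbb E_{T\sim\mathcal N(0,C^y)}\min_{V\in\mathcal A}\|V-T\|^2_{C^y},\tag{2}$$

with $y$ uniform. We take Eq. (2) as the definition at finite $P$. A standard Gaussian comparison shows that the labeling $y$ becomes separable at $N=N_y+O(\sqrt{N_y})$ (SM, Lemma 3). Thus $P/\alpha_{cor}$ is the mean critical number of neurons, and $\alpha_{cor}$ is a sharp threshold whenever $N_y$ is self-averaging.

For one manifold with covariance $\Gamma$, and for a block-diagonal tensor $D$ with blocks $D_\mu$, define

$$d_\mu(\Gamma)=\mathbb E_{T\sim\mathcal N(0,\Gamma)}\min_{V\in\mathcal A_\mu}\|V-T\|_\Gamma^2,\qquad \frac1{\alpha_M[D]}=\frac1P\sum_\mu d_\mu(D_\mu).\tag{3}$$

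This is the capacity of uncorrelated manifolds [5]. The block $D_\mu$ only fixes the geometry of manifold $\mu$, namely the lengths of its centroid and axes and the angles between them.

*Bounds for correlated manifolds:* Each manifold has a marginal covariance, and a conditional covariance given all the other manifolds:

$$C_\mu=C_{\mu\mu},\qquad \tilde C_\mu=\big[(C^{-1})_{\mu\mu}\big]^{-1}\preceq C_\mu .\tag{4}$$

Let $C_{\rm marg}$ and $C_{\rm cond}$ be the block-diagonal tensors with these blocks. Let $\rho_\mu\in[0,1)$ be the smallest number with $\tilde C_\mu\succeq(1-\rho_\mu^2)C_\mu$. It is the largest canonical correlation between manifold $\mu$ and the rest.

Our main result (SM, Claim 1) is that, for all $P$, $K$, $C$, $\kappa\ge0$ and all shapes,

$$\frac1P\sum_\mu(1-\rho_\mu^2)\,d_\mu(C_\mu)\;\le\;\frac1{\alpha_{cor}}\;\le\;\frac1P\sum_\mu\frac{d_\mu(C_\mu)}{1-\rho_\mu^2}.\tag{5}$$

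In particular, if every $\rho_\mu\le\rho$, then

$$1-\rho^2\;\le\;\frac{\alpha_{cor}}{\alpha_M[C_{\rm marg}]}\;\le\;\frac1{1-\rho^2}.\tag{6}$$

Neither constant can be improved for any $\rho$ (SM, Claim 5). Homogeneous centroid correlations approach the lower one, and homogeneous axis correlations approach the upper one. The two mechanisms identified in [1] are therefore extremal among all covariance tensors.

The proof separates the mean of the fields from their fluctuations:

$$N_y=\min_x\big\{F_{C^y}(x)+\|x\|^2_{C^y}\big\}.\tag{7}$$

Here $F(x)$ is the cost of keeping fields with mean $x$ inside $\mathcal A$. It lies between two sums of single-manifold terms that do not depend on $y$. The labels then enter only through a quadratic form, which can be averaged.

The upper bound on $F$ is a transport counterpart of the Gaussian correlation inequality [13,14]. A Wasserstein analogue of that inequality was recently obtained by martingale methods in [15]. We claim no priority for such inequalities on convex sets. We prove the versions that we need by a parabolic maximum principle, in the spirit of [16].

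*Comparison with other capacity estimators:* Equation (6) bounds the error made by using the estimator $\alpha_M$ of [5] on correlated manifolds. One can do better when the correlations have low rank, as is assumed in [6]. Suppose $C=D+UU^T$, where $D$ is block diagonal and positive definite and $U$ is any matrix with $k$ columns. Then (SM, Claim 2)

$$-\frac{4k}{P}\max_\mu d_\mu(D_\mu)\;\le\;\frac1{\alpha_{cor}}-\frac1{\alpha_M[D]}\;\le\;\frac kP.\tag{8}$$

Up to this error, the capacity is that of the smaller, uncorrelated manifolds left after deleting the shared component. That component may be arbitrarily strong, may differ between manifolds, and may mix centroids with axes.

We always have $d_\mu\ge1/2$, since $\mathcal A_\mu$ lies in a half-space through the origin. For identical shapes and blocks, Eq. (8) therefore gives $|\alpha_M[D]/\alpha_{cor}-1|\le4k/P$.

*Axis and centroid correlations:* Now let $C=A\oplus B$, where $A$ is the covariance of the centroids and $B$ is that of the axes. Suppose first that the shapes are symmetric, $\mathcal S^\mu=-\mathcal S^\mu$. If the centroids are uncorrelated, then for every $B$ (SM, Claim 3)

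$$\alpha_M[C_{\rm marg}]\le\alpha_{cor}\le\alpha_M[C_{\rm cond}].\tag{9}$$

In this setting axis correlations never lower the capacity. At best, they shrink each manifold to the part that the other manifolds cannot predict.

Suppose instead that the axes of different manifolds are uncorrelated. Assume that each manifold has its centroid in its convex hull and has radius at most its centroid norm. Then for every $A$ (SM, Claim 4)

$$\alpha_{cor}\le\alpha_M[C_{\rm marg}].\tag{10}$$

For points ($K=0$) we also obtain the opposite bound. With Gardner's capacity $1/\alpha_{point}(\kappa)=\mathbb E(\kappa+z)_+^2$, where $z\sim\mathcal N(0,1)$,

$$\frac1P\sum_\mu\frac1{\alpha_{point}\big(\kappa/\sqrt{A_{\mu\mu}}\big)}\le\frac1{\alpha_{cor}}\le\frac1P\sum_\mu\frac1{\alpha_{point}\big(\kappa\sqrt{(A^{-1})_{\mu\mu}}\big)}.\tag{11}$$

This is Eq. (9) with both inequalities reversed. At $\kappa=0$ the two sides coincide and give Cover's value $\alpha_{cor}=2$ [2].

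Equations (10) and (11), and the lower bound in Eq. (8), rely on the randomness of the labels. We prove them by replacing the manifolds one at a time with random linear equations or quadratic penalties. The scheme resembles Lindeberg's, but the error of each replacement has a known sign.

*The special case of spheres:* In the homogeneous model of [1], the shapes are unit balls and

$$A=r_0^2[(1-\psi)I+\psi\mathbf 1\mathbf 1^T],\qquad B=r^2[(1-\lambda)I+\lambda\mathbf 1\mathbf 1^T]\otimes I_K,$$

with $0\le\psi,\lambda<1$. Equation (8) applies with $k=K+1$. Put $R=r\sqrt{1-\lambda}/(r_0\sqrt{1-\psi})$ and $\kappa'=\kappa/(r_0\sqrt{1-\psi})$. With relative error at most $4(K+1)/P$,

$$\frac1{\alpha_{cor}}\simeq\mathbb E\min_{t\ge0}\Big[(t-\chi_K)^2+(\kappa'+Rt-z)_+^2\Big],\tag{12}$$

where $\chi_K$ is an independent chi variable with $K$ degrees of freedom. The right side is the inverse capacity of uncorrelated balls [4].

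This proves the rescaling rule of [1] for $K=o(P)$. It also corrects the closed form in Eq. (8) of [1], whose derivation gives the axis fields of all spheres the same norm. For $K=1$, $R=1$ and $\kappa=0$, the rescaled constraint set is a quadrant, so Eq. (12) gives exactly $1$. The closed form gives $(t-1)^2+\mathbb E(t+z)_+^2$ for some $t\ge0$. By convexity this is at least $(t-1)^2+\frac12+t\sqrt{2/\pi}>1.13$.

For spheres of high dimension, the effective radius can be found for every axis covariance. Let $A=r_0^2I$, and let $B$ be arbitrary with eigenvalues $b_1,\dots,b_{PK}$. Then (SM, Claim 5)

$$\bigg|\frac1{\sqrt{\alpha_{cor}}}-\Big(\frac1P\sum_i\frac{b_i}{r_0^2+b_i}\Big)^{1/2}\bigg|\le\sqrt{1+\kappa^2/r_0^2}.\tag{13}$$

Define $r_{\rm eff}$ by setting $r_{\rm eff}^2/(r_0^2+r_{\rm eff}^2)$ equal to the mean of $b_i/(r_0^2+b_i)$. If $K\to\infty$ with $\kappa/r_0$ fixed and this mean bounded below, the capacity is asymptotic to that of uncorrelated spheres of radius $r_{\rm eff}$.

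*Discussion:* We have bounded the capacity of arbitrarily correlated manifolds by single-manifold quantities, with optimal constants. The duality between correlations and geometry is asymptotically exact for any common shape when the shared rank is $o(P)$. At unrestricted rank it survives as the inequalities (9)–(11).

Two questions remain open. First, we do not know whether Eq. (10) needs the condition on the radius, or whether the upper bound in Eq. (11) extends from points to manifolds. Second, when centroids and axes both have correlations of extensive rank, Eq. (5) limits the size of the net effect but does not decide its sign.

---

# Supplementary Material

## 1. Bounds for General Manifolds with Arbitrary Correlations

For a positive definite $C$, define

$$g_C(h)=\mathbb E_{T\sim\mathcal N(0,C)}\min_{V\in\mathcal A}\|V-h-T\|_C^2,\qquad F_C(x)=\sup_h\big\{g_C(h)-\|x-h\|_C^2\big\}.$$

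The value $F_C(x)=+\infty$ is allowed. We write $g^\mu_\Gamma$ and $F^\mu_\Gamma$ for the same functions of the single set $\mathcal A_\mu$. Thus $N_y=g_{C^y}(0)$ and $d_\mu(\Gamma)=g^\mu_\Gamma(0)$.

The function $g_C$ is convex and differentiable, with

$$\nabla g_C(h)=2C^{-1}\big(h-\bar V(h)\big),\tag{S1}$$

where $\bar V(h)$ is the mean of the minimizing $V$. Note that $C^y$ has the same marginal and conditional blocks as $C$.

**Claim 1.** *Equation (5) holds for all $P\ge1$, $K\ge0$, $\kappa\ge0$, all nonempty compact shapes and all positive definite $C$. More precisely, let $d_\mu=d_\mu(C_\mu)$ and let $m_\mu$ be the mean of the minimizer defining $d_\mu$. Put $\sigma_\mu=\sqrt{1-\rho_\mu^2}$ and $\xi_\mu=\sigma_\mu C_\mu^{-1}m_\mu$. Then for every $y$,*

$$N_y\le\sum_\mu\frac{d_\mu}{\sigma_\mu^2}+\sum_{\mu\ne\nu}y^\mu y^\nu\,m_\mu^T(C^{-1})_{\mu\nu}m_\nu,\tag{S2}$$

$$N_y\ge\sum_\mu\sigma_\mu^2d_\mu-\sum_{\mu\ne\nu}y^\mu y^\nu\,\xi_\mu^TC_{\mu\nu}\xi_\nu.\tag{S3}$$

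*Proof.* We use Lemma 1 below. Part (a) gives Eq. (7), and also

$$0\le F^\mu_{C_\mu}(m_\mu)=d_\mu-\|m_\mu\|^2_{C_\mu}.$$

Take $x=(m_\mu)_\mu$ in Eq. (7) and apply the upper bound of part (c). The off-diagonal terms are those of Eq. (S2). The $\mu$th diagonal term is

$$d_\mu-\|m_\mu\|_{C_\mu}^2+\|m_\mu\|^2_{\tilde C_\mu}\le d_\mu+(\sigma_\mu^{-2}-1)\|m_\mu\|^2_{C_\mu}\le d_\mu/\sigma_\mu^2 .$$

This proves Eq. (S2).

For the lower bound, fix $\mu$, write $\Gamma=C_\mu$ and drop the index. Since $\kappa\ge0$ and $\sigma\le1$, we have $\sigma^{-1}\mathcal A_\mu\subset\mathcal A_\mu$. Rescaling $V$ and $T$ therefore gives $g_{\sigma^2\Gamma}(h)\ge g_\Gamma(h/\sigma)$. By part (b) and $F\ge0$,

$$F_{\tilde C}(x)\ge F_{\sigma^2\Gamma}(x)\ge F_\Gamma(x/\sigma)\ge\sigma^2F_\Gamma(x/\sigma).$$

Choose $h=x'-m$ in the definition of $F_\Gamma(x')$, and bound $g_\Gamma$ below by its tangent at $0$. By Eq. (S1),

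$$F_\Gamma(x')\ge d+\|m\|_\Gamma^2-2m^T\Gamma^{-1}x'.$$

Together these give

$$F^\mu_{\tilde C_\mu}(x_\mu)\ge\sigma_\mu^2d_\mu+\xi_\mu^TC_\mu\xi_\mu-2\xi_\mu\cdot x_\mu .$$

Sum over $\mu$, use the lower bound of part (c), and add the inequality $\|x\|^2_{C^y}\ge2\xi\cdot x-\xi^TC^y\xi$. The terms in $x$ cancel, so Eq. (7) gives Eq. (S3). The off-diagonal sums have mean zero over $y$, which proves Eq. (5). ∎

**Lemma 1.** *Let $\mathcal A=\prod_\mu\mathcal A_\mu$ be a product of nonempty closed convex sets, and let $C,C'$ be positive definite.*

*(a) $F_C\ge0$ and $g_C(h)=\min_x\{F_C(x)+\|x-h\|_C^2\}$. The minimum is attained at $x=\bar V(h)$.*

*(b) If $C-C'$ is positive semidefinite of rank at most $k$, then $F_{C'}\le F_C\le F_{C'}+k$.*

*(c) For every $x$, $\ \sum_\mu F^\mu_{\tilde C_\mu}(x_\mu)\le F_C(x)\le\sum_\mu F^\mu_{C_\mu}(x_\mu)$.*

*Proof.* (a) Taking $h=x$ shows $F_C\ge0$. The inequality $g_C(h)\le F_C(x)+\|x-h\|_C^2$ holds by definition. The function $h'\mapsto g_C(h')-\|x-h'\|_C^2$ is an average of infima of affine functions, so it is concave. By Eq. (S1), its gradient vanishes at $h'=h$ when $x=\bar V(h)$. This gives equality.

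We prove (b) and (c) in four steps.

*Step 1: an evolution equation.* Fix $j\ge1$ and let $f(x)=j\,\mathrm{dist}(x,\mathcal A)^2$, with Euclidean distance. For $0\le t\le1$ and $T\sim\mathcal N(0,C)$, define

$$v_0(h)=\min_x\{f(x)+\|x-h\|_C^2\}=\min_{V\in\mathcal A}\|V-h\|^2_{C+I/j},$$

$$v_t(h)=\mathbb E\,v_0(h+\sqrt t\,T),\qquad f_t(x)=\sup_h\{v_t(h)-\|x-h\|_C^2\}.$$

Both $v_0$ and $\|\cdot\|^2_{C+I/j}-v_0$ are convex. For $t>0$ the function $v_t(h)$ is smooth in $(t,h)$, and $J=\frac12\nabla^2v_t$ satisfies

$$0\preceq J\preceq(C+I/j)^{-1}\prec C^{-1},\qquad\partial_tv_t=\operatorname{tr}(CJ)\in[0,n].$$

We have $f_0=f$, the supremum being attained at $h=x+\frac12C\nabla f(x)$. Hence

$$f\le f_t\le f+nt.\tag{S4}$$

Substituting $h=x+a$ writes $f_t$ as a supremum of convex functions of $x$, so $f_t$ is convex.

The maximization over $h$ is strongly concave. Its solution is determined by $x=h-\frac12C\nabla v_t(h)$, and is smooth in $(t,x)$ for $t>0$ by the implicit function theorem. At this point $\partial_tf_t(x)=\partial_tv_t(h)$ and $\nabla f_t(x)=\nabla v_t(h)$. Differentiating again, $H=\frac12\nabla^2f_t(x)$ equals $J(I-CJ)^{-1}$, so that $(I+CH)^{-1}=I-CJ$. Therefore

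$$\partial_tf_t=\Psi_C\big(\tfrac12\nabla^2f_t\big),\qquad\Psi_C(H)=n-\operatorname{tr}(I+CH)^{-1}.\tag{S5}$$

If $C$ is block diagonal, then $f_t$ is a sum of functions of the separate blocks $x_\mu$, and its Hessian is block diagonal.

*Step 2: matrix inequalities.* For $H\succeq0$, $\Psi_C(H)$ is the sum of $a/(1+a)$ over the eigenvalues $a$ of $C^{1/2}HC^{1/2}$. The function $a/(1+a)$ is increasing and 1-Lipschitz. By Weyl's monotonicity theorem, for $H,H'\succeq0$ and $\epsilon>0$,

$$H\preceq H'+\epsilon I\quad\Longrightarrow\quad\Psi_C(H)\le\Psi_C(H')+\epsilon\operatorname{tr}C.\tag{S6}$$

For $H\succ0$ we also have

$$\Psi_C(H)=n-\operatorname{tr}(I+H^{1/2}CH^{1/2})^{-1}=\operatorname{tr}(I+H^{-1/2}C^{-1}H^{-1/2})^{-1}.$$

In the setting of (b), the matrix $(I+H^{1/2}C'H^{1/2})^{-1}-(I+H^{1/2}CH^{1/2})^{-1}$ lies between $0$ and $I$ and has rank at most $k$. Thus

$$\Psi_{C'}(H)\le\Psi_C(H)\le\Psi_{C'}(H)+k.\tag{S7}$$

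Every $M\succ0$ satisfies $(M^{-1})_{\mu\mu}\succeq(M_{\mu\mu})^{-1}$. Applying this to each of the two expressions for $\Psi_C$ gives

$$\Psi_{C_{\rm cond}}(H)\le\Psi_C(H)\le\Psi_{C_{\rm marg}}(H)\quad\text{for block-diagonal }H.\tag{S8}$$

Equations (S7) and (S8) extend to $H\succeq0$ by continuity.

*Step 3: comparison.* Let $f^{(1)}_t$ and $f^{(2)}_t$ start from the same $f$, with covariances $C^{(1)}$ and $C^{(2)}$. Let $c\ge0$. Suppose that $\Psi_{C^{(1)}}(H)\le\Psi_{C^{(2)}}(H)+c$ holds either at all half-Hessians of $f^{(1)}$ or at all half-Hessians of $f^{(2)}$. We show that $f_1^{(1)}\le f_1^{(2)}+c$.

Take $\delta>0$ and $0<\epsilon<\delta/\operatorname{tr}(C^{(1)}+C^{(2)})$, and consider

$$f_t^{(1)}(x)-f_t^{(2)}(x)-(c+\delta)t-\epsilon|x|^2 .$$

By Eq. (S4), this function is continuous on $[0,1]\times\mathbb R^n$, is nonpositive at $t=0$, and tends to $-\infty$ as $|x|\to\infty$, uniformly in $t$. If it were positive somewhere, it would have a maximum with $t>0$. Its time derivative is nonnegative there, so by Eq. (S5) the half-Hessians would satisfy

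$$H^{(1)}\preceq H^{(2)}+\epsilon I,\qquad\Psi_{C^{(1)}}(H^{(1)})-\Psi_{C^{(2)}}(H^{(2)})\ge c+\delta .$$

By Eq. (S6) and the hypothesis, the last difference is at most $c+\epsilon\operatorname{tr}(C^{(1)}+C^{(2)})<c+\delta$. This is a contradiction. Letting $\epsilon\to0$ and then $\delta\to0$ proves the comparison.

*Step 4: hard constraints.* Apply Step 3 to each inequality in Eqs. (S7) and (S8). In Eq. (S8), one of the two covariances is always block diagonal, so its evolution has block-diagonal Hessians, as required. As $j\to\infty$, $v_1$ increases pointwise to $g_C$. Hence $f_1$ increases pointwise to $F_C$, and the inequalities pass to the limit. ∎

## 2. The Capacity for Manifolds with Low-Rank Correlations

**Claim 2.** *Let $C=D+UU^T$, with $D$ block diagonal and positive definite and $U$ of size $n\times k$. Put $d_\mu=d_\mu(D_\mu)$ and $d_{\max}=\max_\mu d_\mu$. Then*

$$N_y\le\sum_\mu d_\mu+k\quad\text{for every }y,\qquad\mathbb E_yN_y\ge\sum_\mu d_\mu-4k\,d_{\max}.$$

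*In particular, Eq. (8) holds. If $k\,d_{\max}=o(\sum_\mu d_\mu)$, then $N_y/\sum_\mu d_\mu\to1$ in probability.*

*Proof.* Let $U_\mu$ be the row blocks of $U$, and let $U^y$ have row blocks $y^\mu U_\mu$. Then $C^y=D+U^y(U^y)^T$. By Lemma 1(b), $F_D\le F_{C^y}\le F_D+k$. Moreover,

$$\|x\|^2_{C^y}=\min_{\omega\in\mathbb R^k}\big\{|\omega|^2+\|x-U^y\omega\|_D^2\big\}\le\|x\|_D^2 .$$

Equation (7) now gives the upper bound. Dropping $|\omega|^2$ and using Lemma 1(a) gives

$$N_y\ge\inf_\omega\sum_\mu g^\mu_{D_\mu}(y^\mu U_\mu\omega).$$

The function $(g^\mu_{D_\mu})^{1/2}$ is convex, since it is the $L^2$ norm of a nonnegative convex random function. Its tangent at $0$ gives $g^\mu_{D_\mu}(h)\ge(a_\mu-b_\mu\cdot h)_+^2$, with $a_\mu=\sqrt{d_\mu}$ and some vector $b_\mu$. The vectors $(b_\mu\cdot U_\mu\omega)_\mu$ form a subspace $L\subset\mathbb R^P$ of dimension at most $k$, which does not depend on $y$. Thus

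$$N_y-\sum_\mu d_\mu\ge\inf_{\ell\in L}\sum_\mu\big[(a_\mu-y^\mu\ell_\mu)_+^2-a_\mu^2\big].\tag{S9}$$

We replace the summands, one at a time, by $\varepsilon_\mu(\ell_\mu^2-4a_\mu y^\mu\ell_\mu)$, where the $\varepsilon_\mu$ are independent and uniform on $\{0,1\}$. We show that no replacement increases the expected infimum.

Fix $\mu$, drop the index, and condition on the other summands. If the $\mu$th coordinate vanishes on $L$, there is nothing to prove. Otherwise, the infimum of the other summands at a given value $\ell$ of that coordinate is a finite convex function $W(\ell)$. The new and old summands are $2\int_0^\ell X$ and $2\int_0^\ell\tilde X$, where

$$X(\ell)=\varepsilon(\ell-2ay),\qquad\tilde X(\ell)=-y(a-y\ell)_+ .$$

We check the hypothesis of Lemma 2 below. The symmetry condition follows by changing the sign of $y$. Let $\ell>0$. For $c\le0$,

$$4\,\mathbb E(c-X)_+=(2a+c-\ell)_+\ge2(a+c-\ell)_+=4\,\mathbb E(c-\tilde X)_+ .$$

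For $c>0$,

$$4\,\mathbb E(c-X)_+=2c+\max\{0,\ c-\ell+2a,\ 2(c-\ell)\},$$

$$4\,\mathbb E(c-\tilde X)_+=2c+\max\{0,\ 2(a-\ell),\ 2(c-a-\ell),\ 2(c-2\ell)\}.$$

The first maximum dominates each entry of the second, so Lemma 2 applies.

After all replacements, the infimum in Eq. (S9) equals $-|\Pi\zeta|^2$. Here $\zeta_\mu=2a_\mu y^\mu$, and $\Pi$ is the orthogonal projector onto $\{(\varepsilon_\mu\ell_\mu)_\mu:\ell\in L\}$. The mean over $y$ is $-4\sum_\mu d_\mu\Pi_{\mu\mu}\ge-4k\,d_{\max}$, which proves the lower bound.

The last statement follows from Markov's inequality for the nonnegative variable $\sum_\mu d_\mu+k-N_y$. ∎

**Lemma 2.** *Let $X$ and $\tilde X$ be random continuous nondecreasing functions on $\mathbb R$. Suppose that $X(-\ell)$ has the law of $-X(\ell)$ for each $\ell$, and likewise for $\tilde X$. Suppose also that*

$$\mathbb E(c-X(\ell))_+\ge\mathbb E(c-\tilde X(\ell))_+\qquad\text{for all }\ell>0,\ c\in\mathbb R.\tag{S10}$$

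*Then for every lower semicontinuous convex $W:\mathbb R\to(-\infty,\infty]$ with $W(0)$ finite,*

$$\mathbb E\inf_\ell\Big[W(\ell)+2\int_0^\ell X\Big]\le\mathbb E\inf_\ell\Big[W(\ell)+2\int_0^\ell\tilde X\Big].$$

*Proof.* Let $c(\ell)=-W'(\ell)/2$, with $c=+\infty$ to the left of the domain of $W$ and $c=-\infty$ to its right. The function being minimized is convex, with derivative $2(X-c)$ almost everywhere. Its infimum is therefore

$$W(0)-2\int_0^\infty(c(\ell)-X(\ell))_+\,d\ell-2\int_{-\infty}^0(X(\ell)-c(\ell))_+\,d\ell .$$

Take expectations inside the integrals. For $\ell>0$, use Eq. (S10). For $\ell<0$, use $\mathbb E(X(\ell)-c)_+=\mathbb E(-c-X(-\ell))_+$ and then Eq. (S10). ∎

## 3. Axis and Centroid Correlations

In this section $C=A\oplus B$, and $\varphi$ and $\Phi$ are the standard normal density and distribution function.

**Claim 3.** *If $\mathcal S^\mu=-\mathcal S^\mu$ for all $\mu$ and $A$ is diagonal, then for every $B$ and every $y$,*

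$$\sum_\mu d_\mu(\tilde C_\mu)\le N_y\le\sum_\mu d_\mu(C_\mu).$$

*In particular, Eq. (9) holds.*

*Proof.* Changing the sign of all axis coordinates preserves $\mathcal A$ and each of the covariances $C_{\rm cond}$, $C^y$ and $C_{\rm marg}$. In each case $\bar V(0)$ therefore has zero axis part. By Lemma 1(a), the minimum in Eq. (7) may be restricted to $x$ with zero axis part. For such $x$, the quadratic term is $\sum_\mu(x_0^\mu)^2/A_{\mu\mu}$ for all three covariances. Lemma 1(c) orders the remaining terms. ∎

**Claim 4.** *(a) Let $B$ be block diagonal with blocks $B_\mu$. Suppose that, for every $\mu$, $0\in\operatorname{conv}\mathcal S^\mu$ and $s^TB_\mu s\le A_{\mu\mu}$ for all $s\in\mathcal S^\mu$. Then $\mathbb E_yN_y\ge\sum_\mu d_\mu(C_\mu)$.*

*(b) If $K=0$, then also $\mathbb E_yN_y\le\sum_\mu d_\mu(\tilde C_\mu)$.*

*In particular, Eqs. (10) and (11) hold.*

*Proof.* Minimize first over the axis fields of each manifold. This gives

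$$\mathbb E_yN_y=\mathbb E\min_{v\in\mathbb R^P}\Big\{\|v-T\|_A^2+\sum_\mu\theta_\mu(y^\mu v_\mu)\Big\},\qquad T\sim\mathcal N(0,A),\tag{S11}$$

where $\theta_\mu(v)=\min\{\|V-\tau_\mu\|^2_{B_\mu}:(v,V)\in\mathcal A_\mu\}$, and the $\tau_\mu\sim\mathcal N(0,B_\mu)$ are independent of each other and of $(T,y)$. Each $\theta_\mu$ is nonnegative, convex and lower semicontinuous, and may take the value $+\infty$.

A *$p$-pin* is an independent random penalty that imposes $v_\mu=0$ with probability $p$ and is identically zero otherwise. If the coordinates in a set $I$ are pinned and the others are free, the minimum in Eq. (S11) is $T_I^TA_{II}^{-1}T_I$, which has mean $|I|$. So if every penalty is replaced by a $p_\mu$-pin, the expected minimum is $\sum_\mu p_\mu$, whatever $A$ is. We make these replacements one at a time.

**(a)** It suffices to show that replacing the $\mu$th penalty by a $\frac12$-pin lowers the expected minimum by at least $d_\mu(C_\mu)-\frac12$. Rescale the coordinates of manifold $\mu$ so that $A_{\mu\mu}=1$ and $B_\mu=I$. Its shape then lies in the unit ball, and its margin, still written $\kappa$, is nonnegative.

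Let $z=T_\mu$, and let $T'$ and $v'$ denote the other coordinates. Write $T'=\beta z+T''$, where $T''$ is independent of $z$ and has covariance $A''$. Then

$$\|v-T\|_A^2=(v_\mu-z)^2+\|v'-\beta v_\mu-T''\|^2_{A''}.$$

Condition on $T''$ and the other penalties, and minimize over $v'$. This leaves

$$\min_{v\in\mathbb R}\{(v-z)^2+\vartheta(v)+Q(v)\},$$

where $\vartheta$ is the $\mu$th penalty and $Q$ is a fixed, finite, nonnegative convex function.

Put $W(\ell)=\sup_v\{-2\ell v-Q(v)\}$, so that $W(0)$ is finite. Let $X(\ell)$ be the minimizer of $(v-z)^2+\vartheta(v)-2\ell v$. The derivative of the minimum value in $\ell$ is $-2X(\ell)$. By Fenchel duality, the last display equals

$$\min_v\{(v-z)^2+\vartheta(v)\}-\inf_\ell\Big[W(\ell)+2\int_0^\ell X\Big].$$

The first term has mean $d_\mu(C_\mu)$ for the original penalty and mean $\frac12$ for the pin. It remains to verify Eq. (S10), with $X$ for the original penalty and $\tilde X$ for the pin. The symmetry condition of Lemma 2 follows by changing the signs of $y^\mu$ and $z$.

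Let $\pi(h)$ be the Euclidean projection of $(h,\tau_\mu)$ onto $\mathcal A_\mu$, and let $\pi_0(h)$ be its centroid coordinate. With $h=z+\ell$,

$$X(\ell)=y^\mu\pi_0(y^\mu h),\qquad\tilde X(\ell)\overset{d}{=}y^\mu(y^\mu h)_+ .$$

We have $\pi_0\ge0$ because $0\in\operatorname{conv}\mathcal S^\mu$. We have $\pi_0(h)\ge h$ because $\mathcal A_\mu$ is closed under increasing the centroid coordinate. Thus $e(h)=\pi_0(h)-h_+$ is nonnegative. We claim that

$$e(t)\le e(-t)\qquad\text{for }t>0.\tag{S12}$$

This is clear if $e(t)=0$. Otherwise $\pi_0(h)>h$ on $[-t,t]$, since $\pi_0$ is 1-Lipschitz. Then $\pi(h)$ lies on the boundary of $\mathcal A_\mu$, so $(1,s)\cdot\pi(h)=\kappa$ for some $s\in\mathcal S^\mu$. For this $s$, the function $(1,s)\cdot\pi(\cdot)$ has a minimum at $h$. Wherever $\pi$ is differentiable we therefore have $(1,s)\cdot\pi'=0$, and $|s|\le1$ gives $|\pi'|^2\ge2(\pi_0')^2$. Projections are firmly nonexpansive, so $|\pi'|^2\le\pi_0'$. Hence $\pi_0'\le\frac12$ almost everywhere on $[-t,t]$. Integrating gives $\pi_0(t)-\pi_0(-t)\le t$, which is Eq. (S12).

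For $c\le0$, only the branch $y^\mu=-1$ contributes to Eq. (S10), and the inequality follows from $e\ge0$. For $c>0$, passing from $\tilde X$ to $X$ increases $(c-\cdot)_+$ by $e(-h)$ on that branch and decreases it by at most $e(h)$ on the other. For $\ell>0$, Eq. (S12) gives

$$\mathbb E_z[e(-h)-e(h)]=\int_0^\infty[e(-t)-e(t)]\,[\varphi(t-\ell)-\varphi(t+\ell)]\,dt\ge0 .$$

Averaging over $\tau_\mu$ proves Eq. (S10), and hence (a).

**(b)** Now rescale coordinate $\mu$ so that $\tilde C_\mu=1$, and again write $\kappa$ for its rescaled margin. Put $p=\Phi(\kappa)$. It suffices to show that replacing the $\mu$th penalty by a $p$-pin lowers the expected minimum by at most $d_\mu(\tilde C_\mu)-p$.

Write $T_\mu=\beta\cdot T'+z$, with $z\sim\mathcal N(0,1)$ independent of $T'$. If $A'$ is the covariance of $T'$, then

$$\|v-T\|_A^2=\|v'-T'\|_{A'}^2+(v_\mu-\beta\cdot v'-z)^2 .$$

Condition on $T'$ and the other penalties. Let $W(\ell)$ be the minimum of the first term plus those penalties, subject to $\beta\cdot v'=\ell$. Minimizing over $v_\mu$ leaves $(\kappa-y^\mu(z+\ell))_+^2$ for the original penalty. For the pin it leaves $\varepsilon(z+\ell)^2$, where $\varepsilon$ is Bernoulli with mean $p$. At $\ell=0$ these have means $d_\mu(\tilde C_\mu)$ and $p$. Their half-derivatives are

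$$X(\ell)=-y^\mu(\kappa-y^\mu(z+\ell))_+,\qquad\tilde X(\ell)=\varepsilon(z+\ell),$$

and both satisfy the symmetry condition.

The function $W$ is convex, lower semicontinuous and coercive. If $W(0)=\infty$, apply Lemma 2 to $W_j(\ell)=\min_a\{W(a)+j(\ell-a)^2\}$ instead. These functions are finite and coercive and increase to $W$, so the infima converge monotonically. In either case it remains to verify Eq. (S10).

Let $G(x)=\mathbb E(x+z)_+$ and $\eta(x)=\frac12G(\kappa+x)-pG(x)$. Using $G(x)-G(-x)=x$, we find

$$\mathbb E(c-X)_+-\mathbb E(c-\tilde X)_+=\begin{cases}\eta(c-\ell),&c\le0,\\ \eta(-\ell)-\eta(\ell)+\eta(\ell-c),&c>0.\end{cases}$$

We have $\eta'(x)=\frac12\Phi(\kappa+x)-p\,\Phi(x)$. The ratio $\Phi(\kappa+x)/\Phi(x)$ is nonincreasing by log-concavity, and equals $2p$ at $x=0$. So $\eta$ is nondecreasing on $(-\infty,0]$, starting from $\eta(-\infty)=0$, and is nonincreasing on $[0,\infty)$. Also $\eta(-\ell)\ge\eta(\ell)$ for $\ell\ge0$, because

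$$\frac d{d\ell}[\eta(-\ell)-\eta(\ell)]=\Phi(\kappa)-\tfrac12[\Phi(\kappa-\ell)+\Phi(\kappa+\ell)]\ge0 .$$

If $c\le0$, then $\eta(c-\ell)\ge0$. If $0<c\le\ell$, then $\eta(\ell-c)\ge\eta(\ell)$ and $\eta(-\ell)\ge0$. If $c>\ell$, then $\eta(\ell-c)\ge0$ and $\eta(-\ell)\ge\eta(\ell)$. This proves Eq. (S10) in every case. ∎

## 4. The Capacity for Spheres and Optimality of the Constants

**Claim 5.** *(a) Equation (13) holds for unit-ball shapes, $A=r_0^2I$ and every positive definite $B$.*

*(b) For each $\rho\in(0,1)$, the infimum of $\alpha_{cor}/\alpha_M[C_{\rm marg}]$ over all models with $\max_\mu\rho_\mu\le\rho$ is $1-\rho^2$. The supremum is $1/(1-\rho^2)$.*

*Proof.* (a) Minimize over the centroid fields. With $V$ and $T$ now denoting the axis parts,

$$N_y=\mathbb E\min_V\Big\{\|V-T\|^2_{B^y}+r_0^{-2}\sum_\mu(\kappa+|V^\mu|-T_0^\mu)_+^2\Big\}.$$

The number $(\kappa+|V^\mu|-T_0^\mu)_+$ differs from $|V^\mu|$ by at most $|\kappa-T_0^\mu|$. Replacing it by $|V^\mu|$ therefore changes the square root of the minimum by at most $|\kappa\mathbf 1-T_0|/r_0$. This error has $L^2$ norm $\sqrt{P(1+\kappa^2/r_0^2)}$. After the replacement the minimum is $T^T(B^y+r_0^2I)^{-1}T$, which has mean $\sum_ib_i/(r_0^2+b_i)$. Minkowski's inequality gives Eq. (13).

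(b) If $C\succeq D$ with $D$ block diagonal, then $\tilde C_\mu\succeq D_\mu$. The homogeneous model therefore has $\rho_\mu^2\le\max(\psi,\lambda)$.

First take points with $r_0=1$ and $\psi=\rho^2$. By Claim 2, as $P\to\infty$ the ratio tends to

$$\frac{\mathbb E(\kappa+z)_+^2}{\mathbb E(\kappa/\sqrt{1-\psi}+z)_+^2}.$$

This tends to $1-\rho^2$ as $\kappa\to\infty$.

Next take spheres with $r_0=1$, $\kappa=\psi=0$ and $\lambda=\rho^2$. By (a), as $K\to\infty$ and then $P\to\infty$, the ratio tends to

$$\frac{1+(1-\lambda)r^2}{(1-\lambda)(1+r^2)}.$$

This tends to $1/(1-\rho^2)$ as $r\to0$. Together with Eq. (6), this proves (b). ∎

## 5. The Separation Threshold

The following lemma gives $N_y$ its operational meaning. The argument is standard [17–19]; see [20] for cones and [7] for manifolds at zero margin.

**Lemma 3.** *Fix $y$ and $t>0$. If $\sqrt N\ge\sqrt{N_y}+1+t$, then $y$ is separable with probability at least $1-2e^{-t^2/4}$. If $\sqrt N\le\sqrt{N_y}-1-t$, then it is separable with probability at most $2e^{-t^2/4}$.*

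*Proof.* We use Gordon's comparison in the following form [17,18]. Let $\mathcal X\subset\mathbb R^n$ and $\mathcal E\subset\mathbb R^N$ be compact. Let the matrix $Z$ and the vectors $\xi,\zeta$ have independent standard normal entries. Then for every $c$,

$$\mathbb P\Big(\min_{x\in\mathcal X}\max_{e\in\mathcal E}x^TZe\le c\Big)\le2\,\mathbb P\Big(\min_{x\in\mathcal X}\max_{e\in\mathcal E}\{|e|\,\xi\cdot x+|x|\,\zeta\cdot e\}\le c\Big).$$

Place each vector $(1,s)$, $s\in\mathcal S^\mu$, in block $\mu$ of $\mathbb R^n$ and multiply it by $(C^y)^{1/2}$. Let $\mathcal X$ be the convex hull of the results over all $\mu$. It is compact and does not contain $0$. The labeling is separable exactly when $\max_{|e|=1}\min_{x\in\mathcal X}x^TZe\ge\kappa$. Put

$$M=\min_{x\in\mathcal X}\{\xi\cdot x+|x||\zeta|\}=\max_{|a|\le|\zeta|}\min_{x\in\mathcal X}x\cdot(\xi+a).$$

The comparison applied to $-Z^T$ gives $\mathbb P(\text{separable})\le2\,\mathbb P(M\ge\kappa)$. If $y$ is not separable, then $\max_{|e|\le1}\min_xx^TZe\le\kappa$, because $\kappa\ge0$. By the minimax theorem, $\min_x\max_{|e|=1}x^TZe\le\kappa$. Hence $\mathbb P(\text{not separable})\le2\,\mathbb P(M\le\kappa)$.

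Let $\Delta$ be the distance from $\xi$ to $(C^y)^{-1/2}\mathcal A$, so that $\mathbb E\Delta^2=N_y$. Then $M\ge\kappa$ exactly when $\Delta\le|\zeta|$. Since $M$ is strictly increasing in $|\zeta|$, the event $M\le\kappa$ implies $\Delta\ge|\zeta|$.

Both $\Delta$ and $|\zeta|$ are 1-Lipschitz, so each has variance at most $1$. The mean of $\Delta-|\zeta|$ is therefore within $1$ of $\sqrt{N_y}-\sqrt N$. This difference is a $\sqrt2$-Lipschitz function of $(\xi,\zeta)$, and Gaussian concentration gives both bounds. ∎
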